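# Noise-Free Density Stabilization of Nonholonomic Systems by Smooth Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove that noise is not needed to stabilize the probability density of a driftless control system. Given bracket-generating vector fields on a connected state space of dimension at least three, and a smooth positive target density, we construct one smooth, deterministic, time-invariant state feedback under which every initial density converges weakly to the target. The feedback has no memory and does not measure the density. Obstacles are allowed, with no regularity assumption on their boundaries. The proof wires infinitely many local denoising maneuvers and their reversals into a network that fills the state space and whose return map is exactly a baker's map. On a closed manifold, it follows that every bracket-generating distribution is tangent to a smooth Bernoulli flow preserving any prescribed volume.

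## I. Introduction

Nonholonomic systems are easy to steer and hard to stabilize. The unicycle can reach every configuration, yet no continuous static feedback makes a configuration asymptotically stable [2]. One way around this obstruction is to prescribe the limiting distribution of the state instead of its limiting value.

Elamvazhuthi, Gadginmath and Pasqualetti [1] pursue this idea using denoising diffusions. Their two phases have complementary merits. The forward phase is time-invariant and converges to a chosen density from every initial density, but it injects white noise. The reverse phase is deterministic, but it depends on time and reproduces the target from one particular initial density. They name asymptotic stabilization as a direction for future work. Behind it lies a basic question: can any deterministic feedback have the merits of both phases?

We answer this question affirmatively for all bracket-generating driftless systems in dimension at least three. The feedback is not the reversal of a single diffusion. It performs denoising and its reversal at different places in the state space, and the resulting chaotic motion erases the initial density.

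### A. Contribution

1. **Density stabilization without noise.** Every smooth positive density attracts all initial densities under a suitable smooth static feedback (Theorem IV.2). The vector fields need not have constant rank or satisfy growth conditions. Positivity of the target, the weak mode of convergence and the restriction on dimension cannot be dropped (Section II).

2. **Target sets and coverage.** The same feedback makes almost every trajectory cover the domain according to the target density. It can hold the state in any open target set with limiting probability arbitrarily close to one (Corollary IV.3).

3. **Nonholonomic Bernoulli flows.** On a closed manifold the closed loop is a hyperbolic Bernoulli flow (Corollary IV.4).

*Comparison with prior work on density control.* The closest result is that of Elamvazhuthi and Berman [3], who stabilize positive densities of these systems, exponentially fast, using white noise. Deterministic steering between two given densities follows from the nonholonomic Moser theorem of Khesin and Lee [4], from Agrachev and Caponigro [5], and from [1], [6]. Those feedbacks depend on time and on the initial density. Other deterministic methods feed back the current density, as in [7], or the past statistics of the trajectory, as in ergodic coverage control [8], [9]. To our knowledge, no stabilization result by smooth static state feedback was known for general bracket-generating systems.

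*Related work on smooth ergodic flows.* For fully actuated systems on compact manifolds, Anosov [10] constructed ergodic flows, and Hu, Pesin and Talitskaya [11] constructed hyperbolic Bernoulli flows. Such constructions transplant models by changes of coordinates, which do not respect a velocity constraint. We borrow several ideas. Slowing a hyperbolic system near its singularities is due to Katok [12], and baker's maps are realized by time-dependent flows in [13]. Lemma A.1 is a form of a result of Coron [14]; see also Sontag [15]. Abdelgalil and Georgiou [17] used Ballantine's factorization [16] for linear steering. The Hopf argument for mixing is due to Babillot [18] and Coudène [19].

## II. Problem setting and preliminary notions

Let $\Omega$ be a connected smooth $d$-manifold without boundary, with a smooth volume $dx$. For example, $\Omega$ may be any connected open subset of $\mathbb R^d$, representing the obstacle-free states. Consider

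$$\dot x=\sum_{i=1}^m u_i\,g_i(x),\tag{1}$$

with smooth vector fields $g_i$. A smooth feedback $u=\pi(x)$ gives the closed-loop field $F=\sum_i\pi_ig_i$. We require $F$ to be complete, so that no trajectory reaches an obstacle, and write $\Phi_t$ for its flow. The state density satisfies $\partial_tp_t=-\operatorname{div}(p_tF)$.

**Problem II.1 (Static density stabilization).** Given a probability density $p_{\rm target}$, find such a feedback for which

$$\lim_{t\to\infty}\int_\Omega\varphi\,p_t\,dx=\int_\Omega\varphi\,p_{\rm target}\,dx\tag{2}$$

for every initial probability density $p_0$ and every bounded measurable $\varphi$.

Put $\mu=p_{\rm target}\,dx$. Condition (2) makes $\mu$ invariant, and three restrictions follow.

- The target must be positive almost everywhere, because $\{p_{\rm target}=0\}$ is invariant up to a null set.
- Convergence cannot hold in $L^1$, because $\|p_t-p_{\rm target}\|_1$ is constant.
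- There is no solution on a planar domain. Almost every orbit would be dense, whereas recurrent orbits of planar flows are periodic or stationary.

For a positive target, (2) holds exactly when the flow preserves $\mu$ and is *mixing*, meaning that $\varphi\circ\Phi_t\rightharpoonup\int\varphi\,d\mu$ for all $\varphi\in L^2(\mu)$. To pass from mixing to (2), approximate $p_0/p_{\rm target}$ in $L^1(\mu)$ by bounded functions.

From now on $p_{\rm target}$ is smooth and positive, and $k=d-1$.

**Boxes.** A *box* is a compact product of an interval and a ball in a chart $(s,a)\in\mathbb R\times\mathbb R^k$ in which $\partial_s=\sum_i\alpha_ig_i$, with specified smooth $\alpha_i$. The fields $Y_i=g_i-(g_is)\partial_s$ are tangent to the slices $s=\text{const}$. They form the columns of a matrix $B(s,a)$, and every solution of

$$\frac{da}{ds}=B(s,a)\,v\tag{3}$$

is a trajectory of (1). The box is *ample* if, for some $r$, the columns of $B,\partial_sB,\dots,\partial_s^rB$ span $\mathbb R^k$ at each of its points. This property survives reversing $s$ and changing the coordinate $a$.

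**Tubes.** Let $\mathcal C=(-1,1)^k$. Let $\phi$ be the probability density on $(-1,1)$ proportional to $e^{-1/(1-c^2)}$, extended by zero. It is even, log-concave and at most $1$. Put

$$\nu(c)=\prod_{i=1}^k\phi(c_i),\qquad y_i=\int_{-1}^{c_i}\phi .$$

We call $y\in Q=(0,1)^k$ the *flux coordinates* of the label $c\in\mathcal C$.

A *tube* is a smooth embedding $\Gamma:[s_0,s_1]\times\overline{\mathcal C}\to\Omega$ with $\partial_s\Gamma=\sum_iu_i(s,c)g_i(\Gamma)$ for a specified smooth $u$. Its *feedback* $w:\Omega\to\mathbb R^m$ is defined by

$$w\,\mu=\Gamma_*(u\,\nu\,ds\,dc).\tag{4}$$

Inside the tube, $\sum_iw_ig_i$ is a positive multiple of $\partial_s\Gamma$. It is divergence free with respect to $\mu$, and its flux through a cross-section is $\nu\,dc=dy$. Since $\nu$ is flat at $\partial\mathcal C$, the function $w$ is smooth except at the two ends. A tube of *weight* $q$ has feedback $qw$.

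For a family of solutions of (3) with transverse density $\hat\rho(s,a)$, the feedback (4) is a linear combination of $\hat\rho$ and $\hat\rho v$ with fixed smooth coefficients.

**Ports and cells.** A *port* is a map $c\mapsto(s_0,\bar a+Lc)$ into an ample box, with $L$ invertible. A tube starts or ends at this port if near that end it is the straight tube $(s,\bar a+Lc)$ with $u=\alpha$. We allow a signed permutation of the labels, which leaves $\nu$ unchanged. Tubes of equal weight that follow one another at a port have a smooth combined feedback.

A *cell* is a cylinder $I\times E$ in the interior of an ample box, with $I$ a compact interval and $E$ a closed ellipsoid. A *tip* is a point $(s_0,\bar a)$ inside an end face, together with an invertible matrix $L$. It is *incoming* on the initial face and *outgoing* on the final face. Its port of *depth* $n$ is $c\mapsto(s_0,\bar a+2^{-n}Lc)$.

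## III. Feedback design by splitting and merging

The design uses two local steering laws. Both have counterparts in the linear example of [1], where Gramians are used to denoise toward two points.

### A. Concentrating on one mode

Fix an ample box and a line $a=\bar a$. For $I=[s_0,s_1]$, let $\chi_I$ be a fixed symmetric bump function rescaled to $I$. It takes values in $[0,1]$, vanishes near the endpoints and equals $1$ on the middle half. Define

$$W_I(s)=\int_{s_0}^s\chi_I\,BB^{\mathsf T}(\sigma,\bar a)\,d\sigma,\qquad W_I=W_I(s_1),\qquad K_I(s)=W_I(s)W_I^{-1}.$$

We steer (3) with controls $v=\chi_IB(s,\bar a)^{\mathsf T}\theta$, $\theta\in\mathbb R^k$. To first order, the path from $a$ to $b$ is $a+K_I(s)(b-a)$.

The matrix $K_I(s)$ is self-adjoint, with spectrum in $[0,1]$, for the norm $|a|_I^2=a^{\mathsf T}W_I^{-1}a$. Thus, to first order, a tube can be narrowed without overshoot in this norm.

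### B. Separating two modes

To detach a fraction $\varepsilon$ of the flux, we slide two copies of $\phi$ apart along a directly actuated scalar coordinate $x$. For a nondecreasing function $\lambda(s)\ge0$, put

$$\rho_-=(1-\varepsilon)\phi(x+\lambda),\quad \rho_+=\varepsilon\phi(x-\lambda),\quad\rho=\rho_-+\rho_+,\quad v=\lambda'\,\frac{\rho_+-\rho_-}{\rho}.\tag{5}$$

The velocity $v$ is singular where the modes separate. We will show that the resulting feedback is nevertheless smooth, uniformly as $\varepsilon\to0$. We call this device a *splitter*. Reversing the sign of its feedback gives a *merger*.

### C. The network

Splitters $S_j$ and mergers $M_j$ are connected as follows, the two copies of the section $\Sigma$ being the same:

$$\begin{array}{ccccccccc}
\Sigma&\to&S_1&\to&S_2&\to&S_3&\to&\cdots\\
&&\downarrow&&\downarrow&&\downarrow\\
\Sigma&\leftarrow&M_1&\leftarrow&M_2&\leftarrow&M_3&\leftarrow&\cdots
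\end{array}$$

The vertical branches progressively fill $\Omega$. The flux through each is chosen after its geometry, and is small enough for the total feedback to be smooth. Splitting along one coordinate and merging along another produces a baker's map.

## IV. Analysis

**Assumption IV.1 (Controllable driftless system).** We have $d\ge3$, and the fields $g_i$ and their iterated Lie brackets span the tangent space at every point of $\Omega$.

This assumption is in force for the rest of the paper.

**Theorem IV.2 (Static density stabilization).** *For every smooth positive probability density $p_{\rm target}$ there is a bounded smooth feedback $\pi$ whose closed-loop flow is complete, preserves $\mu$ and is mixing. Hence it solves Problem II.1. If $\Omega$ is open in $\mathbb R^d$, then $\pi$ can be chosen to extend by zero to a smooth function on $\mathbb R^d$ with all derivatives bounded.*

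Multiplying $\pi$ by a positive constant only rescales time, so any bound on the input amplitude can be met.

**Corollary IV.3 (Target set control and coverage).** *For every initial density and every measurable set $\Omega_{\rm target}$,*

$$\mathbb P\big(x(t)\in\Omega_{\rm target}\big)\to\mu(\Omega_{\rm target}).$$

*Almost every trajectory spends the limiting fraction $\mu(\Omega_{\rm target})$ of its time in this set.*

This follows from (2) and the ergodic theorem. For a nonempty open target set, $\mu(\Omega_{\rm target})$ can be chosen arbitrarily close to one.

**Corollary IV.4 (Bernoulli property).** *If $\Omega$ is compact, all Lyapunov exponents except the one along the flow are nonzero, and the flow is Bernoulli.*

The proof has four steps. Details are in the Appendix.

1. **Step 1: Local steering.** We find ample boxes and estimate the Gramian law in them.
2. **Step 2: Components.** We construct tubes that fill volume, splitters, and connecting tubes.
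3. **Step 3: Realization of a baker's map.** We assemble the network.
4. **Step 4: Mixing.** We tune two return times to exclude periodic behavior of the density.

### A. Local steering

**Lemma IV.5 (Ample boxes).** *Every point of $\Omega$ lies in the interior of an ample box.*

**Lemma IV.6 (Gramian steering).** *For each ample box there are $\kappa\in(0,1]$ and $N$ such that the following holds for every $\bar a$ and every sufficiently short interval $I$.*

*(a) We have $\|W_I^{-1}\|\le|I|^{-N}$. If $I',I''\subset I$ have length $|I|/5$, then $W_{I'}\succeq\kappa W_{I''}$.*

*(b) For $a,b$ within distance $\delta\le|I|^N$ of $\bar a$, there is a solution $A_I(s;a,b)$ of (3) from $a$ to $b$. The solution and its control are smooth in $(s,a,b)$. The control vanishes near the ends of $I$, and vanishes identically if $a=b$. Moreover,*

$$\big\|D_{(a,b)}A_I-[\,\mathrm{Id}-K_I(s),\ K_I(s)\,]\big\|\le|I|^{-N}\delta.\tag{6}$$

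### B. Components of the network

**Proposition IV.7 (Filling).** *For each ample box $U$ there is $c_U>0$ with the following property. Every open set $O\subset U$ contains finitely many disjoint cells, each with one incoming and one outgoing tip. For every $n\ge1$, each cell contains a tube joining its two ports of depth $n$, and these tubes have total measure at least $c_U\,\mu(O)$.*

**Proposition IV.8 (Splitting).** *Every nonempty open set contains a cell with one incoming tip and two outgoing tips, called main and side, with the following property. For any three depths and any $\varepsilon\in(0,\frac12]$ there is a smooth feedback on the cell, vanishing near its lateral boundary, such that:*

*(a) Its vector field is divergence free with respect to $\mu$. It consists of a core, independent of the depths, and three tubes linking the core to the ports. The tubes have weights $1$, $1-\varepsilon$ and $\varepsilon$. Their shapes are independent of $\varepsilon$ and, near the core, of the depths.*

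*(b) An orbit entering with flux coordinates $y$ leaves through*

$$\begin{aligned}&\text{the main port at }\big(\tfrac{y_1}{1-\varepsilon},y_2,\dots,y_k\big)&&\text{if }y_1<1-\varepsilon,\\ &\text{the side port at }\big(\tfrac{y_1-1+\varepsilon}{\varepsilon},y_2,\dots,y_k\big)&&\text{if }y_1>1-\varepsilon.\end{aligned}$$

*These orbits fill the support up to a null set.*

*(c) For fixed depths, every derivative of the feedback is bounded uniformly in $\varepsilon$.*

*(d) The support maps continuously onto a Y-shaped graph. The fibers are homeomorphic to closed cubes, and the ports are the fibers over the ends.*

**Proposition IV.9 (Joining).** *Let $\mathcal K\subset\Omega$ be compact with connected complement. Consider an outgoing and an incoming tip of cells contained in $\mathcal K$, near each of which $\mathcal K$ coincides with the cell. Then the tips are joined by an embedded arc, otherwise disjoint from $\mathcal K$, with the following property.*

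*For any permutation matrix $\Pi$ and all large $n$, a tube joins the two ports of depth $n$. It sends the label $c$ to $\Pi c$, possibly with the sign of the last coordinate reversed. These tubes meet $\mathcal K$ only in the ports, and converge to the arc as $n\to\infty$.*

### C. Realization of a baker's map

Fix a complete Riemannian metric on $\Omega$. Write $y=(\xi,\eta)$, with $\xi=y_1$ and $\eta=(y_2,\dots,y_k)$.

**Theorem IV.10 (Exact realization).** *There are a bounded smooth feedback, a port $\Sigma$ and numbers $1=q_1>q_2>\cdots\to0$ with the following properties. The fields $F$ and $\nabla F$ are bounded, the flow preserves $\mu$, and almost every orbit crosses $\Sigma$. Near $\Sigma$ the feedback is that of a straight tube of weight one.*

*Put $J_j=(1-q_j,1-q_{j+1})$ and $Q_j=J_j\times(0,1)^{k-1}$. The first-return map to $\Sigma$ is*

$$T(\xi,\eta)=(e_j(\xi),f_j(\eta))\quad\text{on }Q_j.\tag{7}$$

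*Here $e_j:J_j\to(0,1)$ is an affine bijection. Up to reflections $y_i\mapsto1-y_i$ of its arguments and values, $f_j(\eta)=(y_3,\dots,y_k,\,1-q_j+|J_j|y_2)$. The images of the $f_j$ are disjoint.*

*If $\Omega\subset\mathbb R^d$, the feedback has the extension property in Theorem IV.2.*

Any composition of $n$ of the maps $e_j^{-1}$, or of $n$ of the maps $f_j$, has Lipschitz constant at most $C\vartheta^n$ for fixed $C$ and $\vartheta<1$. Itineraries therefore identify $(T,dy)$ with the Bernoulli shift with weights $|J_j|$.

The return time $h$ is smooth on each $Q_j$. The flow is the special flow over $T$ with roof $h$, and $\mu=dy\,dt$. In particular $\int_Qh\,dy=1$, and the flow is ergodic.

### D. Mixing

Write $h_n=h\circ T^n$ and, when the series converges,

$$\Delta(\xi,\xi';\eta,\eta')=\sum_{n\in\mathbb Z}\big[h_n(\xi,\eta')+h_n(\xi',\eta)-h_n(\xi,\eta)-h_n(\xi',\eta')\big].\tag{8}$$

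For $j\ge2$ we have $\overline{J_j}\subset(0,1)$, and $f_j^{\,k-1}$ maps the closed cube into the open cube. Hence $T$ has a fixed point $(\xi^j,\eta^j)\in Q_j$. For distinct $i,j\ge2$ put $\Delta_{ij}=\Delta(\xi^i,\xi^j;\eta^i,\eta^j)$. This series converges geometrically, since the four orbits stay in a compact subset of $Q_i\cup Q_j$.

**Proposition IV.11 (Mixing criterion).** *If $\Delta_{23}$ and $\Delta_{45}$ are linearly independent over $\mathbb Q$, the flow is mixing.*

**Lemma IV.12 (Tuning).** *The feedback in Theorem IV.10 can be chosen so that this independence holds.*

These three results together prove Theorem IV.2.

## V. Examples

*1) Five-dimensional chained system.* Take $g_1=\partial_1+x_2\partial_3+x_3\partial_4+x_4\partial_5$ and $g_2=\partial_2$. Then $\operatorname{ad}_{g_1}^jg_2=(-1)^j\partial_{j+2}$ for $j\le3$. No point of $\mathbb R^5$ can be asymptotically stabilized by continuous static feedback [2]. By Theorem IV.2, every nondegenerate Gaussian can be stabilized in the sense of (2), however small its covariance.

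*2) Unicycle with obstacles.* Let $\Omega=\mathcal D\times S^1$, where $\mathcal D$ is any connected open planar set. Take $g_1=(\cos x_3,\sin x_3,0)$ and $g_2=(0,0,1)$. A robot measuring only its own pose can cover $\mathcal D$ according to any smooth positive density, from almost every initial pose, without touching an obstacle.

*3) Contact manifolds.* By Corollary IV.4, every closed connected contact manifold of dimension at least three carries a smooth Bernoulli flow tangent to the contact hyperplanes and preserving any given volume.

## VI. Conclusion

For driftless systems in dimension at least three, the bracket condition suffices to stabilize every smooth positive density by smooth static feedback. The result is an existence theorem. It gives no convergence rate, and it does not show that a learned approximation of the feedback remains mixing. These questions remain open, as does the case with drift, where trajectories can be neither slowed nor reversed.

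## Appendix: Proofs

### A. Local steering

A trajectory of (1) is *regular* on an interval if the linearization along it is controllable there. Equivalently, no nonzero solution of the adjoint equation $\dot\ell=-\ell\sum_iu_iDg_i$ annihilates all the $g_i$ throughout the interval.

On such an interval, any small displacement of the final state can be produced by a small smooth control variation supported in the interior. Regularity persists under small changes of the initial state and $L^1$-small changes of the control.

For a smooth control $u$ with local flow $P_t$, put $b_i(t)=DP_t(x)^{-1}g_i(P_tx)$.

**Lemma A.1.** *For each $x\in\Omega$ there is a nonzero polynomial in finitely many Taylor coefficients of $u$ at $0$ such that, wherever it is nonzero, the Taylor coefficients of $b_1,\dots,b_m$ span $T_x\Omega$. The trajectory is then regular on every short interval $[0,t]$.*

*Proof.* Write $u_i\sim\sum_{n\ge1}c_{i,n}\,nt^{n-1}$. Iterating the differentiation formula for pulled-back vector fields gives the formal expansion

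$$b_i(t)\sim\sum_{l\ge0}\ \sum_{\substack{i_1,\dots,i_l\\ n_1,\dots,n_l}}\ \prod_{j=1}^l\frac{c_{i_j,n_j}\,n_j\,t^{n_j}}{n_1+\dots+n_j}\ [g_{i_1},[\dots,[g_{i_l},g_i]]](x).$$

Its coefficients are vectors of polynomials in the $c_{i,n}$. It suffices to show that they have rank $d$ over the field of rational functions.

Otherwise a nonzero polynomial covector annihilates them all. It involves only variables $c_{i,n}$ with $n\le n_0$, for some $n_0$. Take the terms of lowest degree in these variables, and evaluate the lowest-degree part of the covector at a point where it is nonzero. We obtain a constant covector $\ell\ne0$ that annihilates the series after all $c_{i,n}$ with $n\le n_0$ are set to zero.

For a large integer $M$, extract the coefficient of $c_{i_1,M}\,c_{i_2,M^2}\cdots c_{i_l,M^l}$. It is a sum over permutations $\sigma$ of the correspondingly reordered brackets, with weights

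$$\prod_{j=1}^l\frac{M^{\sigma(j)}}{M^{\sigma(1)}+\dots+M^{\sigma(j)}}.$$

As $M\to\infty$, the weight tends to $1$ for the identity and to $0$ otherwise. So $\ell$ annihilates every bracket $[g_{i_1},[\dots,[g_{i_l},g_i]]](x)$, contradicting Assumption IV.1. ∎

**Proof of Lemma IV.5.** Choose $u$ as in Lemma A.1, with nonzero initial velocity. Extend it from the trajectory to smooth functions $\alpha_i$ near $x$, and straighten $\sum_i\alpha_ig_i$ to $\partial_s$.

Suppose the $s$-derivatives of $B$ do not span at $x$. Then some constant covector $\ell\ne0$ makes every $\ell\cdot g_i$ flat at $t=0$ along the trajectory. Constant covectors solve the adjoint equation of $\partial_s$, which differs from the open-loop adjoint equation by $\sum_i(\ell\cdot g_i)\,d\alpha_i$. Hence every $\ell\cdot b_i$ is flat, a contradiction. The rank condition for a fixed $r$ is open, so a small box around $x$ is ample. ∎

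The same comparison of adjoint equations shows that each line $a=\bar a$ in an ample box is regular on every interval.

**Proof of Lemma IV.6.** (a) Let $e$ be a unit vector. By ampleness and compactness, the degree-$r$ Taylor polynomial of $B(s,\bar a)^{\mathsf T}e$ at $s_0$ has a coefficient bounded away from zero, uniformly in $e,s_0,\bar a$. Its supremum on $I$ is therefore at least $c|I|^r$, while the remainder is $O(|I|^{r+1})$.

Rescale $I$ and use equivalence of norms on polynomials of degree at most $r$. The square of this supremum is comparable to $|I|^{-1}e^{\mathsf T}W_Ie$, and also to $|I|^{-1}e^{\mathsf T}W_{I'}e$. This gives $W_I\succeq c|I|^{2r+1}\mathrm{Id}$ and the comparison of Gramians.

(b) Use $v=\chi_IB(s,\bar a)^{\mathsf T}\theta$. The solution has first and second derivatives in $(a,\theta)$ bounded uniformly in $I$. It equals $a$ when $\theta=0$, and its $\theta$-derivative at $(\bar a,0)$ is $W_I(s)$.

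Put $M=1+\|W_I^{-1}\|$. For $\delta\le cM^{-2}$, the contraction principle gives a smooth $\theta(a,b)=O(M\delta)$ with endpoint $b$. Implicit differentiation bounds the left side of (6) by $CM^3\delta$. Now use (a) and enlarge $N$. ∎

**Lemma A.2 (Funnels).** *For a short interval $I$ there are $\delta_0,C_0>0$ with the following property. For all $\bar a$, all invertible $L$ with $\|L\|\le\delta_0$, and all $n\ge1$, a tube over $I$ joins the port $\bar a+Lc$ to the port $\bar a+2^{-n}Lc$. It lies in $|a-\bar a|\le C_0\|L\|$, and its initial part is independent of $n$.*

*Proof.* Translate so that $\bar a=0$. Divide $I$ into consecutive intervals $I_j$ with lengths proportional to $j^{-2}$. On $I_j$, for $j\le n$, use the curves $A_{I_j}(s;a,a/2)$. Afterwards use $v=0$.

The cross-section entering $I_j$ is convex and has radius at most $\delta_j=2^{1-j}\sqrt k\,\|L\|$. The linear part $\mathrm{Id}-\frac12K_{I_j}(s)$ is self-adjoint for $|\cdot|_{I_j}$, with spectrum in $[\frac12,1]$. After enlarging $N$, it and its inverse have Euclidean norm at most $|I_j|^{-N}$.

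For small $\|L\|$ we have $\delta_j\le\frac18|I_j|^{2N}$ for every $j$. By (6), the derivative of $a\mapsto A_{I_j}(s;a,a/2)$ then differs from its linear part by at most $\frac14|I_j|^N$. So the map is an embedding of the cross-section. Its values have norm at most $2|I_j|^{-N}\delta_j\le C_0\|L\|$. ∎

### B. Components

**Proof of Proposition IV.7.** On $U$, the measure $\mu$ is comparable to $ds\,da$. Cover half the volume of $O$ by finitely many disjoint closed products $I\times D\subset O$, with $I$ short and $D$ a cube. Divide each $I$ into five equal parts $I_1,\dots,I_5$. For $\bar a$ inside $D$ and small $\delta$, put

$$E=\{|a-\bar a|_{I_2}\le\delta\},\qquad L_0=\frac{\kappa\delta}{2\sqrt k}\,W_{I_2}^{1/2}.$$

Over $I_3$ take the straight tube with section $\bar a+L_0\overline{\mathcal C}$. It occupies a fraction of $I\times E$ depending only on $\kappa$ and $k$.

Over $I_4$, steer $\bar a+L_0c$ to $\bar a+\omega L_0c$, where $\omega>0$ is small. The linear part $\mathrm{Id}-(1-\omega)K_{I_4}(s)$ is invertible and does not increase $|\cdot|_{I_4}$. By Lemma IV.6(a), the linearized curves stay in $|a-\bar a|_{I_2}\le\delta/2$. Over $I_5$ use a funnel.

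Choose $\omega$ so small that the bound of Lemma A.2 keeps the funnel inside $E$. This choice is independent of $\delta$. Then take $\delta$ so small that the funnel exists and, by (6), the curves over $I_4$ form an embedded tube inside $I_4\times E$. Treat $I_2$ and $I_1$ in the same way with $s$ reversed. The tips have matrix $\omega L_0$.

For fixed $I$ these ellipsoids have bounded eccentricity, and arbitrarily small ones are available at every interior point of $D$. By Vitali's theorem, finitely many disjoint ones cover half of $D$. ∎

**Proof of Proposition IV.8.** *Coordinates.* In an ample box, $B$ cannot vanish on an open set. Center a small box at a point where some $Y_i\ne0$. Change $a$ so that $Y_i=\partial_{a_1}$ on $s=0$, and divide $Y_i$ by its first component. In this proof write $a=(x,z)\in\mathbb R\times\mathbb R^{k-1}$. System (3) then contains the scalar-input system

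$$x'=v,\qquad z'=\beta(s,x,z)\,v,\qquad\beta(0,\cdot,\cdot)=0.\tag{9}$$

Fix a small $\tau_0$. Over $[-\tau_0,0]$ we use a reversed funnel ending at the port $a=c$. Over $[2\tau_0,3\tau_0]$ we use funnels starting at the ports $a=\bar a_\pm+c$, where $\bar a_\pm=(\pm R,0)$. Let $C_0$ be a common constant from Lemma A.2 and put $R=C_0+3$. The cell is $[-\tau_0,3\tau_0]\times\{|a|\le3R\}$.

Dilating the coordinate $a$ leaves $C_0$ unchanged and makes this cell arbitrarily thin in the original coordinates. So we may assume that the funnels exist, and that (6) holds over $[\tau_0,2\tau_0]$ throughout the cell with error at most $1/8$. It remains to construct the core over $[0,2\tau_0]$.

*Separating the modes.* Let $0<\tau<\tau_0$. Choose a smooth nondecreasing $\lambda$ that vanishes near $0$, equals $R$ for $s\ge\tau$, and has $\lambda'>0$ where $\lambda=1$. Over $[0,\tau_0]$, apply the velocity (5) to (9) on the set $\{\rho>0\}$.

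Since $\partial_s\rho+\partial_x(\rho v)=0$, the quantity $\int_{-\infty}^x\rho$ is constant along solutions and equals the entering coordinate $y_1$. The set $\{\rho(s,\cdot)>0\}$ is one interval while $\lambda<1$. Afterwards it is two intervals, of masses $1-\varepsilon$ and $\varepsilon$. Thus every solution extends back to $s=0$, and those with $y_1\ne1-\varepsilon$ extend forward to $\tau_0$.

Log-concavity of $\phi$ makes $\rho_+/\rho$ nondecreasing in $x$. Hence $\partial_xv\ge0$, and $\rho$ is nonincreasing along solutions. A variation $(X,Z)$ of a solution satisfies

$$X'=(\partial_xv)X,\qquad Z'=\beta X'+v\,D_a\beta\,(X,Z).$$

So $|X|$ is nondecreasing and $\int_0^s|X'|\le|X(s)|$. Also $\int|v|\,ds\le R$. Both $\beta$ and $D_a\beta$ are $O(\tau)$ on $[0,\tau]$, and $v=0$ afterwards. Gronwall's inequality gives, for $0\le\sigma\le s$,

$$|X(\sigma)|\le|X(s)|,\qquad|Z(\sigma)-Z(s)|\le C\tau\big(|X(s)|+|Z(s)|\big),\tag{10}$$

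with $C$ independent of $\varepsilon$ and $\tau$.

Let $z_0(s,x,z)$ be the initial $z$-coordinate of the solution through $(s,x,z)$. By (9) and (10), the map $(x,z)\mapsto(x,z_0)$ is $O(\tau)$-close to the identity in $C^1$. Fix $\tau$ small, independently of $\varepsilon$.

*Smoothness.* Put $\Lambda=1+|\log\rho|$. Call a function on $\{\rho>0\}$ *tame* if it and each of its derivatives are bounded by some $C\Lambda^l$, with $C,l$ independent of $\varepsilon$.

We have $|\phi^{(j)}|\le C_j\phi\,(1+|\log\phi|)^{2j}$. On $(0,1]$, the function $t(1+|\log t|)^l$ is comparable to an increasing function. Therefore

$$|\partial^\alpha\rho_\pm|\le C\rho_\pm(1+|\log\rho_\pm|)^{2|\alpha|}\le C\rho\,\Lambda^{2|\alpha|}.\tag{11}$$

In particular $v$ is tame.

Each higher derivative of the backward flow solves the variational equation with a source. The source is polynomial in lower derivatives of the flow and in derivatives of $v$ and $\beta$. The backward propagator is bounded by (10), and $\Lambda$ is no larger at earlier times than at the final point. By induction, all spatial derivatives of $z_0$ are bounded by powers of $\Lambda$. The equation $\partial_sz_0=-v(\partial_x+\beta\cdot\partial_z)z_0$ handles the $s$-derivatives. So $z_0$ is tame.

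The transverse density transported from $\nu$ is

$$\hat\rho=\rho\cdot\det(\partial_zz_0)\cdot\prod_{i=1}^{k-1}\phi(z_{0,i}),$$

which is $\rho$ times a tame function. By (11), every derivative of $\hat\rho$ and of $\hat\rho v$ is bounded by some $C\rho\Lambda^l$. These derivatives are thus bounded uniformly in $\varepsilon$ and tend to zero as $\rho\to0$. Both functions extend smoothly by zero, and so does the feedback.

*Restoring the ports.* Put $\varepsilon_-=1-\varepsilon$ and $\varepsilon_+=\varepsilon$. Label a solution ending at $x=\pm R+c_1$ by $c=(c_1,z_0)\in\mathcal C$. Conservation of $\int_{-\infty}^x\rho$ shows that these labels are given by the formulas in (b), and that their flux is $\varepsilon_\pm\nu(c)\,dc$.

The position at $s=\tau_0$ is $\bar a_\pm+G_\pm(c)$, where $G_\pm$ is $O(\tau)$-close to the identity in $C^1$. The higher derivatives of $G_\pm$ are bounded by powers of $1+|\log(\varepsilon_\pm\nu(c))|$. Over $I=[\tau_0,2\tau_0]$ continue with

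$$c\mapsto A_I\big(s;\ \bar a_\pm+G_\pm(c),\ \bar a_\pm+c\big).$$

For small $\tau$, (6) puts the derivative of this map within $1/2$ of the identity. It is therefore a bi-Lipschitz embedding of $\mathcal C$. It stays $O(\tau)$-close to $\bar a_\pm+c$, so the two sides remain disjoint.

The higher derivatives of this map, its inverse and its control are bounded by powers of the same logarithm. Hence every derivative of $\hat\rho$ and $\hat\rho v$ is bounded by some

$$C\,\varepsilon_\pm\nu\,\big(1+|\log(\varepsilon_\pm\nu)|\big)^l .$$

Again the feedback extends smoothly by zero, uniformly in $\varepsilon$. The curves end exactly at the ports $\bar a_\pm+c$. The flux is divergence free because $\hat\rho$ is a transported density.

*The support.* By the $C^1$ bounds, each slice of the support is one bi-Lipschitz cube before $\lambda$ reaches $1$, and two disjoint ones afterwards. At $\lambda=1$ it is still one cube, because the uniform bi-Lipschitz bounds on $(x,z_0)$ pass to the limit. Collapsing each cube to a point gives (d). The boundaries of the cubes and the hypersurface $y_1=1-\varepsilon$ form a null set, which completes (b). ∎

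**Proof of Proposition IV.9.** Put $O=\Omega\setminus\mathcal K$.

*An immersed trajectory.* Take short segments of the lines leaving the first tip and entering the second. By the Chow–Rashevsky theorem, join them in $O$ by finitely many nonconstant integral curves of the fields $\pm g_i$.

By Assumption IV.1, the set where the $g_i$ span at least two dimensions is open and dense. The first segment is regular, so a small variation of its control moves all switching points into this set. At each of them, the set $\{u:\sum_iu_ig_i\ne0\}$ is connected. We can therefore replace each jump of the control by a rapid smooth transition with nonvanishing velocity. The resulting small error is corrected on the last segment, which is also regular.

We obtain an immersed trajectory $\gamma:[0,t_*]\to\Omega$ with smooth control. It lies in $O$ except at its endpoints and follows the two lines near them.

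*An embedded trajectory.* There is $\delta>0$ such that every double point $\gamma(t)=\gamma(t')$, $t<t'$, satisfies

$$t,\quad t'-t,\quad t_*-t'\ \ge\ 4\delta,\tag{12}$$

and the same holds for all $C^1$-nearby curves. We may assume that $\gamma$ follows the two lines during the first and last $2\delta$ units of time.

Lemma A.1 lets us make $\gamma$ regular on any given interval by a uniformly small change of control: change its right-hand jet at an interior time, then smooth the small jump. Do this on finitely many intervals in $[2\delta,t_*-2\delta]$, and correct the arrival on $[t_*-2\delta,t_*-\delta]$. Since regularity is stable, we can make $\gamma$ regular on every interval of length $\delta$.

For $(t,t')$ satisfying (12), the map

$$u\mapsto\big(\gamma(t),\gamma(t'),\gamma(t_*-\delta)\big)$$

is now a submersion with respect to variations supported in $(\delta,t_*-\delta)$. By compactness, one finite-dimensional space of variations suffices for all these pairs. Restrict to the submanifold of variations that fix $\gamma(t_*-\delta)$. The condition $\gamma(t)=\gamma(t')$ has codimension $d>2$, while there are only two time variables. By Sard's theorem, almost every small variation has no double points.

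*Prescribing the exit map.* Extend the control of the embedded arc to smooth functions near it, agreeing near the tips with the functions $\alpha_i$ of the two boxes. The integral curves of the resulting field form a thin flow box. They define a germ of diffeomorphism $H$ between the end slices. Place both tips at $a=0$, and call their matrices $L,L'$.

It suffices to precompose $H$ with the germ

$$G(a)=H^{-1}(L'\Pi L^{-1}a).$$

After reversing the last row of $\Pi$ if necessary, $\det DG(0)>0$. We realize $G$ on six consecutive short intervals of the initial straight segment.

Let $\mathcal P$ be the set of symmetric positive definite matrices. For $P\in\mathcal P$, the map $a\mapsto A_I(s;a,W_IPa)$ has derivative

$$\mathrm{Id}+W_I(s)(P-W_I^{-1})$$

at $0$. This matrix has the same eigenvalues as $\mathrm{Id}+W_I(s)^{1/2}(P-W_I^{-1})W_I(s)^{1/2}$. They are positive, because $W_I(s)\preceq W_I$ and $P\succeq\epsilon W_I^{-1}$ for some $\epsilon\in(0,1)$. So every matrix in $W_I\mathcal P$ is realized exactly by an embedded family of curves near the line.

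Ballantine's theorem [16] states that every real matrix with positive determinant is a product of five elements of $\mathcal P$. Since $V\mathcal P=\mathcal PV^{-\mathsf T}$ for invertible $V$, we have

$$W_{I_5}\mathcal P\cdots W_{I_1}\mathcal P=\mathcal P^5V_0$$

for some $V_0$ with positive determinant. Thus five intervals realize $DG(0)$. On the sixth, use $A_I(s;a,G(DG(0)^{-1}a))$, whose derivative at $0$ is the identity.

Restricting to $a=2^{-n}Lc$ gives the tubes for large $n$. Near each tip they lie on the opposite side of the end slice from the cell. Elsewhere they are close to a compact arc in $O$. ∎

### C. The network

**Proof of Theorem IV.10.** *Connectedness.* Suppose a compact set $\mathcal K$ maps continuously onto a finite graph, with fibers homeomorphic to compact convex sets. The Vietoris–Begle theorem identifies its Čech cohomology with that of the graph. Alexander duality [21] then gives

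$$H_1(\Omega,\Omega\setminus\mathcal K;\mathbb Z_2)\cong\check H^{d-1}(\mathcal K;\mathbb Z_2)=0,$$

since $d\ge3$. Hence $\Omega\setminus\mathcal K$ is connected.

Every occupied set below has this form: collapse cells to points, map arcs and tubes to edges, and use Proposition IV.8(d). Thus Proposition IV.9 always applies.

*Geometry.* Take a countable cover of $\Omega$ by interiors of ample boxes. List it as $U_1,U_2,\dots$, repeating each member infinitely often. The pair $S_j,M_j$ will have ratio $\varepsilon_j\le\frac12$ and total weight $q_j$, where $q_{j+1}=\varepsilon_jq_j$.

Let $\mathcal K_{j-1}$ be the set occupied before stage $j$, with $\mathcal K_0=\emptyset$. It consists of the supports of all completed components and the entire cells of $S_{j-1}$ and $M_{j-1}$, whose ratio is not yet chosen. Stage $j$ proceeds as follows.

1. Place cells in $U_j\setminus\mathcal K_{j-1}$ by Proposition IV.7.
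2. In the remaining space, place disjoint cells for $S_j$ and $M_j$, of total measure at most $2^{-j}$.
3. Using Proposition IV.9 for one arc at a time, connect the main tip of $S_j$, through the new filling cells in series, to the main tip of $M_j$. If $j\ge2$, connect the side tip of $S_{j-1}$ to the inlet of $S_j$, and the outlet of $M_j$ to the side tip of $M_{j-1}$. If $j=1$, connect the outlet of $M_1$ to the inlet of $S_1$ instead.
4. Choose a depth so large that all these arcs thicken to disjoint tubes. Use this depth at all tips involved.
5. If $j\ge2$, choose $\varepsilon_{j-1}$ as described next. Replace the filling cells, and the cells of $S_{j-1}$ and $M_{j-1}$, by the supports of their contents.

*Convergence.* Split the feedback between consecutive stages by smooth cutoffs in the side tubes of $S_j$ and $M_j$, next to the cores. The total feedback then has the form

$$\pi=\sum_{j\ge1}q_jw_j,\qquad w_j\in C_c^\infty(\Omega;\mathbb R^m).$$

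The function $w_j$ is determined by steps 1–4 of stage $j$ and by $\varepsilon_j$. It does not depend on $\varepsilon_{j-1}$. By Proposition IV.8(c), it is bounded in every $C^l$, with support in a fixed compact set, uniformly in $\varepsilon_j$.

We can therefore choose $\varepsilon_{j-1}$ so small that $q_jw_j$ and its vector field have $C^j$ norm at most $2^{-j}$, whatever $\varepsilon_j$ is chosen later. If $\Omega\subset\mathbb R^d$, impose this in the Euclidean norms as well. This proves the smoothness, boundedness and extension statements. Since the metric is complete, so is $F$.

The vector field of a partial sum is divergence free except at its last two cutoffs. The cutoff regions are pairwise disjoint. Hence $\operatorname{div}_\mu F=0$.

*Full measure.* Let $\mathcal N$ be the union of the supports of all components. The filling tubes of stage $j$ have measure at least

$$c_{U_j}\,\mu(U_j\setminus\mathcal K_{j-1})\ \ge\ c_{U_j}\big(\mu(U_j\setminus\mathcal N)-2^{1-j}\big).$$

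These measures are summable, and each box occurs infinitely often. So $\mu(\Omega\setminus\mathcal N)=0$.

Let $\Sigma$ be the inlet port of $S_1$. By Proposition IV.8(b) and $q_j\to0$, almost every point of $\mathcal N$ lies on an orbit segment from $\Sigma$ to $\Sigma$.

*The return map.* An orbit with $y_1\in J_j$ takes the main outlet of $S_j$, and the splitters expand $J_j$ affinely onto $(0,1)$. In the tube entering the main port of $M_j$, interchange the first two labels. The mergers then compress the former second coordinate into $J_j$. In the tube from $M_1$ to $S_1$, interchange the first two labels again and move the compressed coordinate to the last position. Use no permutation elsewhere.

Proposition IV.9 may insert reflections of the last label. Since $k\ge2$, those between consecutive splitters or consecutive mergers do not affect the coordinate being split or merged. The one between $M_1$ and $S_1$ is the same for every $j$. This gives (7), with disjoint images. ∎

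### D. Mixing

**Proof of Proposition IV.11.** Identify $Q$ with $\Sigma$.

*Regularity of the roof.* Let $\delta(y)$ be the smaller of the distances from $y$ and $Ty$ to $\partial Q$. We have $\phi(c_i)\ge\min(y_i,1-y_i)$. Therefore the parametrization of $\Sigma$ has derivative at most $C/\delta(y)$ at $y$, and $ds(F)\ge c\,\delta(y)^k$ at $Ty$.

Since $\nabla F$ is bounded, $\|D\Phi_t\|\le e^{M|t|}$ for some $M>0$. Differentiating the relation $s(\Phi_{h(y)}y)=\text{const}$ gives

$$|\nabla e^{-Mh}|\le C\,\delta^{-d}\quad\text{on every }Q_j,\tag{13}$$

with $C$ independent of $j$.

Both $h$ and $\log\delta$ are integrable. So for almost every $y=(\xi,\eta)$, both $h(T^ny)$ and $\log\delta(T^ny)$ are $o(|n|)$.

If $y'=(\xi,\eta')$, the segment from $T^ny$ to $T^ny'$ lies in one $Q_j$. It and its image have length at most $C\vartheta^n$. For large $n$, (13) gives $|h_n(y')-h_n(y)|\le\vartheta^ne^{o(n)}$, uniformly in $\eta'$. The same argument works backward in time. Hence, for almost every $\xi$ and almost every $\eta$ respectively, the series

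$$D^s(\xi;\eta,\eta')=\sum_{n\ge0}\big[h_n(\xi,\eta')-h_n(\xi,\eta)\big],\qquad D^u(\eta;\xi,\xi')=\sum_{n<0}\big[h_n(\xi',\eta)-h_n(\xi,\eta)\big]$$

converge and are continuous in their last two arguments.

At the $n$th return of $y$, the distance between $\Phi_t(\xi,\eta)$ and $\Phi_{t+D^s}(\xi,\eta')$ is at most $\vartheta^ne^{o(n)}$. Before the next return it grows by at most $e^{Mh_n(y)}=e^{o(n)}$. These orbits are therefore asymptotic as $t\to+\infty$. Likewise, $\Phi_t(\xi,\eta)$ and $\Phi_{t-D^u}(\xi',\eta)$ are asymptotic as $t\to-\infty$.

*The Hopf argument* [18], [19]. Let $\mathcal H^s\subset L^2(\mu)$ consist of the functions that, on some set of full measure, take equal values at forward asymptotic points. Define $\mathcal H^u$ using backward asymptotic points. Both are closed invariant subspaces.

Let $\psi$ be a weak limit of $\varphi\circ\Phi_{t_n}$, with $t_n\to+\infty$. Suppose first that $\varphi$ is continuous with compact support. By the Banach–Saks theorem, Cesàro means of a subsequence converge to $\psi$ in $L^2$, and a subsequence of these means converges almost everywhere. Uniform continuity of $\varphi$ gives $\psi\in\mathcal H^s$. By approximation, this holds for all $\varphi\in L^2$. Similarly, weak limits in negative time lie in $\mathcal H^u$.

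If $\varphi'\perp\mathcal H^u$, every weak limit of $\varphi'\circ\Phi_{-t_n}$ lies both in $\mathcal H^u$ and in its orthogonal complement. Thus

$$\langle\psi,\varphi'\rangle=\lim_n\langle\varphi,\varphi'\circ\Phi_{-t_n}\rangle=0.$$

So $\psi\in\mathcal H^s\cap\mathcal H^u$.

Put $\psi_y(t)=\psi(\Phi_ty)$. For almost every quadruple, follow the four asymptotic relations around

$$(\xi,\eta)\to(\xi,\eta')\to(\xi',\eta')\to(\xi',\eta)\to(\xi,\eta).$$

By Fubini's theorem, the total time shift is a period of $\psi_{(\xi,\eta)}\in L^2_{\rm loc}(\mathbb R)$. This shift is the number $\Delta$ in (8).

The periods of $\psi_y$ form a closed subgroup of $\mathbb R$. The infimum of its positive elements is measurable and $T$-invariant. By ergodicity, the subgroup is almost everywhere equal to one group $\mathcal G$. Thus $\Delta\in\mathcal G$ almost everywhere.

*Passing to the fixed points.* Fix distinct $i,j\ge2$. Invertible affine maps preserve null sets. So we can choose a quadruple $(\xi,\xi',\eta,\eta')$, with the continuity properties above, such that for all $l\ge0$

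$$\Delta\big(e_i^{-l}\xi,\ e_j^{-l}\xi';\ f_i^l\eta,\ f_j^l\eta'\big)\in\mathcal G.\tag{14}$$

Consider the constituent series $D^s(e_i^{-l}\xi;f_i^l\eta,f_j^l\eta')$. Its first $l$ terms are evaluated in a fixed compact subset of $Q_i$. They are bounded by $C\vartheta^n$ and converge termwise to those of $D^s(\xi^i;\eta^i,\eta^j)$. The remaining terms sum to

$$D^s\big(\xi;\ f_i^{2l}\eta,\ f_i^lf_j^l\eta'\big)\longrightarrow D^s(\xi;\eta^i,\eta^i)=0.$$

The other three series are treated in the same way. So (14) converges to $\Delta_{ij}$, and $\Delta_{ij}\in\mathcal G$.

By hypothesis, $\mathcal G$ contains two rationally independent numbers, so $\mathcal G=\mathbb R$. Then $\psi$ is invariant, and ergodicity gives $\psi=\int\varphi\,d\mu$. This holds for every weak limit, which proves mixing. ∎

**Proof of Lemma IV.12.** The eight orbits occurring in $\Delta_{23}$ and $\Delta_{45}$ accumulate only at fixed points. The point $y^*=(\xi^2,\eta^3)$ is isolated in their union and occurs exactly once. Changing $h$ near $y^*$ therefore changes $\Delta_{23}$ by the change in $h(y^*)$, and leaves $\Delta_{45}$ fixed.

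Take two consecutive short intervals $I,I'$ in the straight tube just after $\Sigma$. Translate $a$ so that the line through $y^*$ is $a=0$. Let $\chi$ be a cutoff equal to $1$ near $0$ and supported in a very small ball. Put $G_\epsilon(a)=a-\epsilon\chi(a)a$. Replace the straight lines by

$$A_I(s;a,G_\epsilon(a))\ \text{ over }I,\qquad A_{I'}(s;G_\epsilon(a),a)\ \text{ over }I'.$$

For small $\epsilon\ge0$, these maps are diffeomorphisms of each cross-section, equal to the identity outside the ball. The new tube has the same image and ends, so all conclusions of Theorem IV.10 persist with the same $T$.

By (4), the time spent along $a=0$ is a fixed positive multiple of $\int p_{\rm target}(s,0)\det D_aA\,ds$, with the density taken in box coordinates and $D_a$ the total derivative in $a$. The determinants on the two intervals are

$$\det(\mathrm{Id}-\epsilon K_I(s))\quad\text{and}\quad\det\big(\mathrm{Id}-\epsilon(\mathrm{Id}-K_{I'}(s))\big).$$

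Both are at most $1$, and both equal $(1-\epsilon)^k$ near the junction. So $h(y^*)$, and with it $\Delta_{23}$, ranges over a nondegenerate interval as $\epsilon$ varies.

A disjoint modification near $(\xi^4,\eta^5)$ does the same for $\Delta_{45}$. The product of the two intervals contains a rationally independent pair. ∎

**Proof of Corollary IV.4.** Almost every orbit returns infinitely often to a fixed compact subset of $Q$ of positive measure. At these returns, the derivative of the flow modulo $\mathbb RF$ equals $DT^n$ up to bounded changes of coordinates. By (7), $DT^n$ expands one direction and contracts the other $k-1$ at uniform exponential rates. The time of the $n$th return, divided by $n$, tends to $\int h=1$. So all transverse Lyapunov exponents are nonzero.

Pesin's theorem [20, §9] states that a weakly mixing $C^2$ flow on a closed manifold is Bernoulli if it preserves a smooth measure that vanishes on the equilibria and has nonzero transverse exponents. It applies by Theorem IV.2. ∎
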